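# Sharp sparsity thresholds for BLP models with high-dimensional linear controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin (2026) estimates the price parameters of a BLP demand model at rate $\sqrt T$ from $T$ markets with $d$ controls, provided the sparsity index satisfies $d_0\log(d\vee T)=o(T^{1/2})$. We determine how far this condition can be relaxed for linear, sub-Gaussian controls with an unknown, well-conditioned covariance. Suppose that rivals' instruments and characteristics are exogenous and that a contrast of own and rival instruments identifies demand. The answer then depends on how controls are correlated within a market. With a separable covariance, no sparsity is needed. With between one and order $T$ latent market factors, the threshold for $d_0\log d$ is $T^{2/3}$ and the minimax rate is $T^{-1/2}+(d_0\log d/T)^{3/2}$. With unrestricted dependence, the threshold is $T^{1/2}$. Sharpness is proved for a normal price coefficient when $d\ge\max(T,d_0^{2+\gamma})$, $\log d\le\sqrt T$ and $d_0\log d=o(T)$. In the same range, $T^{1/2}$ cannot be exceeded under own-product exogeneity alone, and a single factor restores the $T^{1/2}$ barrier for low-degree polynomial tests.

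## 1 Introduction

Applications of the demand model of Berry, Levinsohn and Pakes (1995) may have more candidate controls than markets. Jin (2026) gives an inference theory for this case. Instruments and mean utilities are residualized by LASSO, and each product's residual instrument is paired with its own demand residual. The estimator is asymptotically normal when both first-stage errors are $o_p(T^{-1/4})$. With

$$L_T=\log(d\vee T),\qquad \delta=\sqrt{d_0L_T/T},$$

this is the requirement $\delta^2=o(T^{-1/2})$.

The same requirement is essentially necessary in sparse linear regression, so one might expect no room for improvement. A market, however, contains several products that share the same nuisance coefficients. The demand residual of one product can be paired with the instrument of another, and the bias of this pairing depends on the covariance between the two products' controls.

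Let $\Sigma$ be the covariance of a product's controls and $\Gamma$ their covariance with a rival's controls. Define

$$\rho=\operatorname{tr}\Gamma/\operatorname{tr}\Sigma,\qquad \Lambda=\Gamma-\rho\Sigma ,$$

and suppose $\|\Lambda\|_F^2\le r$. Separable covariances, $\Gamma=\rho\Sigma$, have $r=0$. This includes the nonconstant controls in Jin's simulation. If products are correlated only through $q$ latent market factors, then $r\lesssim q$.

Our first contribution is the minimax rate. Assume linear sub-Gaussian controls, market-level exogeneity and identification by an own–rival contrast (Conditions 2.1–2.3). For a normal price coefficient, in the range of dimensions (4.1), the rate is

$$T^{-1/2}+\delta^2\min(\sqrt r,\delta)\qquad\text{for }0\le r\le T,$$

and it is $T^{-1/2}+\delta^2$ when $r$ is unrestricted. This gives three thresholds.

| Within-market dependence | $\sqrt T$-consistency is possible |
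|---|---|
| $r=0$ | for every $d_0$ |
| $1\le r\le T$ | iff $d_0L_T=O(T^{2/3})$ |
| unrestricted | iff $d_0L_T=O(T^{1/2})$ |

The cutoff $r\asymp T$ is also sharp: $\sqrt T$-consistency fails once $r/T$ and $d_0/\sqrt T$ both diverge. The lower bounds apply to the mean price coefficient and to its standard deviation separately. The upper bounds need no sparsity of $\Sigma^{-1}$, of the factor loadings or of the price equation.

Our second contribution identifies two costs of passing $T^{1/2}$. One is exogeneity. Jin restricts a product's demand shock only through its own instruments and characteristics, and under that restriction the error $\delta^2$ is unavoidable even with independent Gaussian controls. The other is computation. With one market factor, parameter values $c\delta^2$ apart cannot be separated by polynomials of degree $cd_0^2L_T/T$ in the controls, although our estimator separates them when $\delta^2\gg T^{-1/2}$.

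**Literature Review.** The rate $T^{-1/2}+\delta^2$ for one regression coefficient with unknown design is established by Cai and Guo (2017); see also Javanmard and Montanari (2018) and, for approximate sparsity, Bradic et al. (2019). Our two $\delta^2$ lower bounds carry their sparse-prior argument over to the random-coefficient model. To our knowledge, the matching $\delta^3$ bounds and the dependence of the threshold on $r$ are new.

Pairwise corrections of quadratic bias, and their cubic remainders, go back to Robins et al. (2008). Recent versions include Chernozhukov and Shi (2026) and the triple Lasso of Chetverikov, Sørensen and Tsyvinski (2026), which needs an estimated inverse Gram matrix with $\ell_1$-bounded rows. The closest idea is that of Escanciano and Terschuur (2026). They express the variance of an exact correction as a Hilbert–Schmidt norm and choose the first-order moment to reduce it. Up to constants, $\|\Lambda\|_F^2$ is that cost for our moment. We determine the additional cost of not knowing the design when $d\gg T$.

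Our weights are a bilinear version of the balancing weights of Javanmard and Montanari (2014). Cancelling a bias by contrasting panel moments follows Griliches and Hausman (1986). The hidden factor in our lower bound is the sparse spike of Berthet and Rigollet (2013), and the Hermite calculation follows Diakonikolas, Kane and Stewart (2017). Xie and Huang (2026) prove related low-degree bounds for linear functionals in sparse regression.

**Organization of the Paper.** Section 2 gives the model, Section 3 the estimators and Section 4 the lower bounds. Section 5 concludes. The appendices contain the lemmas and all proofs.

**Notation.** The norms $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are Euclidean, operator and Frobenius, and $\mathbf 1$ is a vector of ones. For $a\in\mathbb R^d$ and a $d\times d$ matrix $B$, let

$$|a|_K=\max(\|a\|,\|a\|_1/\sqrt{d_0}),\qquad K=\{a:|a|_K\le1\},\qquad \|B\|_K=\sup_{a,b\in K}|a'Bb|.$$

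Positive constants $c,C$ do not depend on $T,d,d_0,r$ or the data distribution. The symbols $O_p$, $o_p$ and "w.p.a.1" (with probability approaching one) are uniform over the class considered.

## 2 BLP models with high-dimensional linear controls

### 2.1 Framework

Each market $t$ has a fixed number $J\ge2$ of products. Consumer $i$ values product $j$ at $y_{jt}+p_{jt}b_i$ plus a logit shock, where the law of $b_i$ has a finite-dimensional parameter $\sigma$. The shares are

$$s_{jt}=\int\frac{\exp(y_{jt}+p_{jt}b)}{1+\sum_k\exp(y_{kt}+p_{kt}b)}\,dF(b,\sigma_0).$$

Let $y_t(\sigma)\in\mathbb R^J$ be the mean utilities obtained by inverting the shares at $\sigma$. With $\theta=(\sigma,\alpha)$, put $u_t(\theta)=y_t(\sigma)-\alpha p_t$.

The controls form a $J\times d$ matrix $X_t$ with rows $x_{jt}'$. The instruments form a $J\times d_z$ matrix $Z_t$ with rows $z_{jt}'$, where $d_z$ is fixed. Define

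$$\Sigma=\frac1J\sum_j\operatorname{Var}(x_{jt}),\qquad \Gamma=\frac1{J(J-1)}\sum_{j\ne k}\operatorname{Cov}(x_{jt},x_{kt}),$$

and let $\rho\in[-1,1]$ and $\Lambda$ be as in Section 1. None of these is known.

**Condition 2.1 (Model).** Markets are i.i.d., and for a fixed $M$:

(i) For nonrandom intercepts $\mu_u,\mu_z$,

$$u_t(\theta_0)=\mu_u+X_t\beta_0+\xi_t,\qquad E[\xi_t\mid X_t,Z_t]=0,$$
$$Z_t=\mu_z+X_t\Pi_0'+\epsilon_t,\qquad E[\epsilon_t\mid X_t]=0.$$

(ii) $\Theta$ is a compact rectangle, and $\theta_0\in\Theta$ is at least $1/M$ from its boundary. The first two derivatives of $u_t$ are bounded by $M$ on $\Theta$.

(iii) The vector $\operatorname{vec}(X_t-EX_t)$ has sub-Gaussian norm at most $M$. Moreover, $\lambda_{\min}(\Sigma)\ge1/M$, $\|\beta_0\|\vee\|\Pi_0\|_F\le M$, and $E[\exp\{(\|\xi_t\|+\|\epsilon_t\|_F)/M\}\mid X_t]\le2$.

**Remark 1.** Part (i) conditions on the whole market, as is usual when rivals' variables serve as instruments. Jin (2026, Lemma A.4) derives the derivative bounds in (ii) for bounded prices and utilities. Part (iii) replaces that paper's boundedness assumptions by tail conditions. Errors may be heteroskedastic and correlated within a market.

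### 2.2 An own–rival contrast

Define the $J\times J$ matrix

$$A_\rho=\frac1J\left(\frac{\mathbf 1\mathbf 1'-I_J}{J-1}-\rho I_J\right).$$

It pairs each demand residual with the average rival instrument minus $\rho$ times the own instrument. For centered variables, $E[X_t'A_\rho X_t]=\Lambda$. Hence, for all $\Pi$ and $\beta$,

$$E\big[(Z_t-X_t\Pi')'A_\rho\{u_t(\theta_0)-X_t\beta\}\big]=(\Pi_0-\Pi)\Lambda(\beta_0-\beta).\tag{2.1}$$

Jin's score uses $I_J/J$ in place of $A_\rho$, and its bias has $\Sigma$ in place of $\Lambda$.

**Condition 2.2 (Identification).** For $V_t=\epsilon_t$, for $V_t=Z_t-EZ_t$, and for all $\theta\in\Theta$,

$$\big\|E[V_t'A_\rho\{u_t(\theta)-u_t(\theta_0)\}]\big\|\ge\|\theta-\theta_0\|/M .$$

**Condition 2.3 (Sparsity).** For an integer $d_0\ge1$, each vector $b$ among $\beta_0$ and the rows of $\Pi_0$ satisfies $\sum_i\min\{1,|b_i|\sqrt{T/L_T}\}\le d_0$.

Let $\mathcal P(d_0,r)$ be the set of laws satisfying Conditions 2.1–2.3 and $\|\Lambda\|_F^2\le r$. Define $\mathcal P^{\rm own}(d_0,r)$ in the same way with two changes. The conditional means are weakened to $E[\xi_{jt}\mid x_{jt},z_{jt}]=0$ and $E[\epsilon_{jt}\mid x_{jt}]=0$, and $A_\rho$ is replaced by $I_J/J$.

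**Remark 2.** In a symmetric logit model with i.i.d. cost shocks $\epsilon_{jt}$, the first case of Condition 2.2 says that rival-cost pass-through differs from $\rho$ times own-cost pass-through. Condition 2.3 is the capped-$\ell_1$ condition of Zhang and Zhang (2014). It covers $d_0$-sparse vectors and is void when $d_0=d$.

**Remark 3.** If $B=\Gamma-\rho_*\Sigma$ for some number $\rho_*$, then $\Lambda=B-(\operatorname{tr}B/\operatorname{tr}\Sigma)\Sigma$. Since $|\operatorname{tr}B|\le\sqrt d\|B\|_F$,

$$\|\Lambda\|_F\le\{1+\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\}\|B\|_F.\tag{2.2}$$

With $q$ market factors, $\Gamma$ has rank at most $q$ and bounded operator norm, so $\|\Lambda\|_F^2\le Cq$. As in Jin's Condition 4.1, the eigenvalues of $\Sigma$ are bounded. The factors therefore need not be recoverable by principal components.

## 3 Estimation beyond the $T^{-1/4}$ nuisance rate

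### 3.1 Estimation

Group the markets in disjoint pairs. Replace $X_t$, $Z_t$ and $u_t(\cdot)$ by their within-pair differences divided by $\sqrt2$. This removes the intercepts and centers all variables. It preserves $\Sigma$, $\Gamma$, the conditional mean restrictions and Condition 2.2, and changes the remaining bounds by constant factors.

Form four folds of $n=\lfloor T/8\rfloor$ differenced markets and put $N=Jn$. Write $\mathbb E_{n,l}$ for the average over fold $l$, and $\hat\Sigma_l,\hat\Gamma_l$ for the sample second moments corresponding to $\Sigma,\Gamma$. Bold symbols stack a fold, so $\mathbf X_l$ is $N\times d$. Let $C_0$ be a sufficiently large constant.

**Step A (fold 1).** Put $\hat\rho=\operatorname{tr}\hat\Gamma_1/\operatorname{tr}\hat\Sigma_1$ and $\hat A=A_{\hat\rho}$. For a response $Y$, the LASSO minimizes

$$N^{-1}\|Y-\mathbf X_1b\|^2+\lambda\|b\|_1,\qquad\lambda=C_0\sqrt{L_T/T}.$$

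Apply it to each instrument to obtain $\hat\Pi$, and set $\hat\epsilon_t=Z_t-X_t\hat\Pi'$. Let $\tilde\theta$ minimize $\|\mathbb E_{n,1}\hat\epsilon_t'\hat Au_t(\theta)\|$ over $\Theta$. Apply the LASSO to $\mathbf u_1(\tilde\theta)$ to obtain $\hat\beta$, and set $\hat\xi_t(\theta)=u_t(\theta)-X_t\hat\beta$.

**Step B (controls in folds 2–4).** Put $\hat\Lambda=\mathbb E_{n,4}X_t'\hat AX_t$. Over $N\times N$ matrices, solve

$$\hat W=\arg\min\big\{\|W\|_F:\ \|W\|_{op}\le C_0/T,\ \ \|\hat\Lambda-\mathbf X_2'W\mathbf X_3\|_K\le C_0\delta\big\}.\tag{3.1}$$

Set $\hat W=0$ if the constraints are infeasible.

**Step C.** Let $\hat\theta^{\rm bal}$ minimize $\|\hat g(\theta)\|$ over $\Theta$, where

$$\hat g(\theta)=\mathbb E_{n,4}\,\hat\epsilon_t'\hat A\hat\xi_t(\theta)-\hat{\boldsymbol\epsilon}_2'\hat W\hat{\boldsymbol\xi}_3(\theta).$$

The second term pairs residuals from different markets. Its weights are chosen so that it reproduces the bias of the first term.

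We also use two simpler estimators. The estimator $\hat\theta^{\rm orth}$ sets $\hat W=0$. The estimator $\hat\theta^{\rm raw}$ sets $\hat W$, $\hat\Pi$ and $\hat\beta$ to zero, so the controls enter only through $\hat\rho$.

### 3.2 Theory for the estimators

**Theorem 3.1 (Rates).** The following hold over $\mathcal P(d_0,r)$.

(i) For all $d$ and $d_0$, $\ \hat\theta^{\rm raw}-\theta_0=O_p(T^{-1/2}+\sqrt r)$.

(ii) If $\delta\to0$ and $L_T\le\sqrt T$, then $\hat\theta^{\rm orth}-\theta_0=O_p(T^{-1/2}+\delta^2\min(\sqrt r,1))$.

(iii) If in addition $r\le T$, then $\hat\theta^{\rm bal}-\theta_0=O_p(T^{-1/2}+\delta^3)$.

For inference, let $\psi_t=\epsilon_t'A_\rho\xi_t$ and $\Omega=E\psi_t\psi_t'$ in the differenced data. Define

$$\hat\psi_t=\hat\epsilon_t'\hat A\hat\xi_t(\hat\theta^{\rm bal}),\qquad\hat\Omega=\mathbb E_{n,4}\hat\psi_t\hat\psi_t',\qquad\hat G=\partial_{\theta'}\hat g(\hat\theta^{\rm bal}),$$

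and $\hat P=(\hat G'\hat G)^{-1}\hat G'\hat\Omega\hat G(\hat G'\hat G)^{-1}$.

**Theorem 3.2 (Asymptotic Normality).** Suppose $r=o(T)$, $L_T\le\sqrt T$ and $d_0L_T=o(T^{2/3})$. Along any sequence in $\mathcal P(d_0,r)$ with $\lambda_{\min}(\Omega)\ge1/M$,

$$\hat P^{-1/2}\sqrt n(\hat\theta^{\rm bal}-\theta_0)\xrightarrow{d}N(0,I).$$

**Remark 4.** Nuisance errors of order $o(T^{-1/6})$ thus suffice. Jin also assumes that $\beta_0$ and $\Pi_0$ have bounded $\ell_1$ norm. In that case Condition 2.3 holds with $d_0\asymp\sqrt{T/L_T}$. The sparsity requirement of Theorem 3.2 then reduces to $L_T=o(T^{1/3})$, with no limit on the number of nonzero coefficients.

**Remark 5.** Program (3.1) uses the bound $d_0$. It is convex, but we have no polynomial-time algorithm for it because of the norm $\|\cdot\|_K$. Differencing and splitting inflate the variance, so our optimality claims concern rates only.

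## 4 Lower bounds

In this section $b_i\sim N(0,\sigma^2)$ and $d_z=2$. The set $\Theta\subset(0,\infty)\times\mathbb R$ is any compact rectangle with nonempty interior, and $M$ is sufficiently large given $J$ and $\Theta$.

Call $\tau$ a *lower bound on* $\mathcal P$ if, for every unit vector $\omega\in\mathbb R^2$,

$$\inf_{\hat a}\ \sup_{P\in\mathcal P}P\big(|\hat a-\omega'\theta_0|\ge c\tau\big)\ge1/4,$$

where the infimum is over all estimators. Call it the *minimax rate* if some estimator of $\theta_0$ also has error $O_p(\tau)$.

### 4.1 Minimax rates

**Theorem 4.1 (Lower Bounds).** Let $k,m$ be integers with $1\le k\le d_0$ and $k^2\le m\le d/2$. Put

$$\eta^2=\min\{1,\ k\log(1+m/k^2)/T\}.$$

(i) $T^{-1/2}+\eta^2\min(\sqrt r,\eta)$ is a lower bound on $\mathcal P(d_0,r)$, even among laws with at most one market factor.

(ii) If $r\ge m$, then $\eta^2$ is a lower bound on $\mathcal P(d_0,r)$.

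(iii) $\eta^2$ is a lower bound on $\mathcal P^{\rm own}(d_0,0)$, even if the entries of $X_t$ are known to be i.i.d. standard normal.

**Remark 6.** The proofs use Gaussian controls and exactly sparse coefficients. In (i), a market factor of variance about $\eta$ loads on $2k$ unknown controls. These controls shift the instrument and mean utility by about $\eta$ each. The three effects are jointly too weak to detect reliably, and their product appears as a correlation between one product's instrument and another's utility. Like Jin's model, ours imposes no supply-side restriction, and the construction uses this freedom.

To compare the bounds, suppose that for a fixed $\gamma\in(0,1]$,

$$d\ge\max(T,d_0^{2+\gamma}),\qquad L_T\le\sqrt T,\qquad\delta\to0.\tag{4.1}$$

**Corollary 4.1.** Assume (4.1).

(i) If $0\le r\le T$, the minimax rate on $\mathcal P(d_0,r)$ is $T^{-1/2}+\delta^2\min(\sqrt r,\delta)$.

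(ii) If $r\ge\max(d^\gamma,d_0^{2+\gamma})$, it is $T^{-1/2}+\delta^2$.

(iii) If $r/T\to\infty$ and $d_0/\sqrt T\to\infty$, neither $\alpha_0$ nor $\sigma_0$ has a uniformly $\sqrt T$-consistent estimator.

### 4.2 Low-degree tests

A statistic has *degree at most* $D$ if it is a polynomial of degree at most $D$ in the entries of $X_1,\dots,X_T$. Its coefficients may be arbitrary functions of all prices, shares and instruments.

**Theorem 4.2.** Assume (4.1) and fix a unit vector $\omega$. The class $\mathcal P(d_0,1)$ contains a law $P_0$ with parameter $\theta^0$, and laws $P_v$ with a common parameter $\theta^1$, such that $\omega'(\theta^0-\theta^1)\ge c\delta^2$ and the following holds. For a mixture $\bar P$ of the $P_v^{\otimes T}$,

$$|E_{\bar P}S-E_0S|\le o(1)\sqrt{\operatorname{Var}_0S}$$

uniformly over $S\in L^2(P_0^{\otimes T})$ of degree at most $cd_0^2L_T/T$.

**Remark 7.** If $\delta^2\gg T^{-1/2}$, Theorem 3.1(iii) gives a consistent test between these hypotheses. When $d_0\ge T^{1/2+c}$, the degree in Theorem 4.2 grows at least as a power of $T$. Bounds of this kind are commonly read as evidence against polynomial-time algorithms (Kunisky, Wein and Bandeira, 2019). That reading is conjectural; the theorem concerns polynomials only.

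## 5 Conclusion

For linear controls in the range (4.1), the order $T^{1/2}$ in Jin's sparsity condition cannot be raised under own-product exogeneity alone, or with unrestricted within-market dependence. With a valid and relevant own–rival contrast, the threshold is exactly $T^{2/3}$ for $1\le r\le T$, and it disappears under separability. We have not determined the exact rate for $r$ between the ranges in Corollary 4.1(i) and (ii). Our upper bounds also do not cover the nonlinear approximation errors that Jin allows.

## A Appendix: Lemmas

Lemmas A.1–A.3 concern differenced data from $\mathcal P(d_0,r)$. Except for Lemma A.1(i), they assume $\delta\to0$ and $L_T\le\sqrt T$.

**Lemma A.1.**

(i) $\hat\rho-\rho=O_p(T^{-1/2})$.

(ii) There is a set $\mathcal N$ of unit vectors with $K\subset4\operatorname{conv}\mathcal N$ and $\log|\mathcal N|\le Cd_0L_T$. For any nonrandom family of at most $|\mathcal N|^2$ pairs $(a,b)$, w.p.a.1 every pair satisfies

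$$|a'(\hat\Sigma_l-\Sigma)b|+|a'(\hat\Gamma_l-\Gamma)b|\le C\delta\|a\|\|b\|.$$

(iii) W.p.a.1, $\|\hat\Sigma_l-\Sigma\|_K+\|\hat\Lambda-\Lambda\|_K\le C\delta$.

**Lemma A.2 (Nuisance rates).** The vector $\hat\beta-\beta_0$ and each row of $\hat\Pi-\Pi_0$ have $|\cdot|_K$-norm $O_p(\delta)$.

**Lemma A.3 (Feasibility).** If $r\le T$, then (3.1) is feasible w.p.a.1 and $\|\hat W\|_F=O_p(\sqrt r/T)$.

The remaining lemmas use the setting of Section 4 and omit the market index. Let $\ell(x)=2^{-J}e^{-\|x\|_1}$ be the Laplace density on $\mathbb R^J$. Let $\theta^1$ be the center of $\Theta$, and write $\bar z=\mathbf 1'z/J$.

**Lemma A.4 (Embedding in a demand system).** For every unit vector $\omega$ and every sufficiently small $\tau>0$, there is $\theta^0$ with

$$c\tau\le\omega'(\theta^0-\theta^1)=\|\theta^0-\theta^1\|\le C\tau$$

and the following property. Suppose that random vectors $z,U\in\mathbb R^J$, with conditional density $\pi(U\mid z)$, and a function $h$ satisfy

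$$Ez=0,\qquad\pi(U\mid z)\ge\tfrac23\ell(U),\qquad|h|\le1,\qquad E[\bar zh(z)]=1/J.\tag{A.1}$$

Let $Z=(z,\zeta\mathbf 1)$, where $\zeta$ is an independent random sign. Then prices and shares can be generated from $(Z,U)$ so that:

(a) $u(\theta^1)=U$, and the first two derivatives of $u$ are bounded by $C$;

(b) $E[u(\theta^0)-U\mid Z]=\text{const}-\tau h(z)\mathbf 1$;

(c) $\|E[Z'A\{u(\theta)-u(\bar\theta)\}]\|\ge c\|\theta-\bar\theta\|$ for all $\theta,\bar\theta\in\Theta$, both for $A=I_J/J$ and for $A=A_\rho$ with $\rho\le1/2$.

We next define the hypotheses. Fix $0<\kappa\le\kappa_0$ and $0<\nu\le\nu_0$, where $\kappa_0\le\nu_0\le1/6$ are small constants. Let $v\in\mathbb R^m$ have $k$ entries equal to $k^{-1/2}$ and the rest zero. For $i\le m$, let $\chi_i\in\mathbb R^{2J}$ stack columns $i$ and $m+i$ of $X$. Start with i.i.d. standard normal entries in $X$ and independent standard normals $f,f_1,\dots,f_m$.

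- **Design 1.** Under $P_v$, add $\sqrt\nu\,v_if\mathbf 1$ to each $\chi_i$. Under $P_0$, add nothing.
- **Design 2.** Under both laws, add $\sqrt\nu\,f_i\mathbf 1$ to each $\chi_i$.
- **Design 3.** Add nothing under either law.

Write $\tilde x=\sum_iv_i\chi_i$, with halves $\tilde x_1,\tilde x_2\in\mathbb R^J$. Let $e_1,e_2$ be independent draws from $\ell$. Under $P_v$, set

$$z=\kappa\tilde x_1+e_1,\qquad U=\begin{cases}\kappa\tilde x_2+e_2&\text{in Designs 1 and 2,}\\ \kappa\tilde x_1+e_2&\text{in Design 3.}\end{cases}$$

The law of $(z,U)$ does not depend on $v$. Under $P_0$, let $(z,U)$ have this law and be independent of $X$. Put $\tau=J\kappa^2\nu$ in Designs 1 and 2, and $\tau=J\kappa^2$ in Design 3.

**Lemma A.5.** In each design there is a function $h$ satisfying (A.1) for which the following hold when prices and shares are generated by Lemma A.4.

(i) $P_v$ has parameter $\theta^1$ and $P_0$ has parameter $\theta^0$. In the three designs these laws belong to $\mathcal P(k,36\nu^2)$, $\mathcal P(k,36\nu^2m)$ and $\mathcal P^{\rm own}(k,0)$, respectively.

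(ii) Let $\mathcal L_v=dP_v/dP_0$, and let $\mathcal L_{v,q}$ be its Hermite component of degree $q$ in $X$. Then $\mathcal L_{v,0}=1$ and

$$E_0[\mathcal L_{v,q}\mathcal L_{\tilde v,q}]=w_q(v'\tilde v)^q$$

for numbers $w_q\ge0$ with $w_1\le C\kappa^2$. The sum $\sum_{q\ge1}w_q$ is at most $C(\kappa^2+\nu^2)$ in Design 1 and at most $C\kappa^2$ in Designs 2 and 3.

## B Appendix: Proofs of Lemmas

**Proof of Lemma A.1.** (i) Both $\operatorname{tr}\hat\Sigma_1/d$ and $\operatorname{tr}\hat\Gamma_1/d$ average i.i.d. terms bounded by $\|X_t\|_F^2/d$. This variable has a bounded second moment by Jensen's inequality. Apply Chebyshev's inequality and $\operatorname{tr}\Sigma/d\ge1/M$.

(ii) The set $K$ lies in twice the convex hull of the $d_0$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Let $\mathcal N$ be the union of $1/2$-nets of the unit spheres on these supports. Twice the convex hull of each net contains the corresponding ball, which gives the first claim.

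The summands of $a'\hat\Sigma_lb$ and $a'\hat\Gamma_lb$ have sub-exponential norm at most $C\|a\|\|b\|$. Bernstein's inequality with exponent $Cd_0L_T$ and a union bound give deviations of at most $C(\delta+\delta^2)\|a\|\|b\|$.

(iii) Apply (ii) to $\mathcal N\times\mathcal N$. Then use $\hat\Lambda=\hat\Gamma_4-\hat\rho\hat\Sigma_4$, part (i), and $T^{-1/2}=o(\delta)$. ∎

**Proof of Lemma A.2.** *Step 1: the LASSO.* Let $Y=\mathbf X_1b+e+a$, where $b$ satisfies Condition 2.3, $e$ is $\boldsymbol\xi_1$ or a column of $\boldsymbol\epsilon_1$, and $\|a\|^2/N=O_p(\delta^2)$.

W.p.a.1, all columns of $\mathbf X_1$ have squared norm at most $CT$ and all entries are bounded by $C\sqrt{L_T}$. Bernstein's inequality across markets, conditional on $\mathbf X_1$, gives w.p.a.1

$$\|\mathbf X_1'e\|_\infty\le C(\sqrt{TL_T}+L_T^{3/2})\le N\lambda/4.$$

Let $\Delta$ be the LASSO error and $S=\{i:|b_i|\ge\sqrt{L_T/T}\}$. Then $|S|\le d_0$, $\|b_{S^c}\|_1\le d_0\sqrt{L_T/T}$, and

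$$\|b\|_1-\|b+\Delta\|_1\le2\|\Delta_S\|_1+2\|b_{S^c}\|_1-\|\Delta\|_1.$$

Compare the objective at $b+\Delta$ and at $b$, using $2a'\mathbf X_1\Delta\le2\|a\|^2+\|\mathbf X_1\Delta\|^2/2$. This gives

$$\Delta'\hat\Sigma_1\Delta+\lambda\|\Delta\|_1\le4\|a\|^2/N+4C_0\delta\|\Delta\|+4C_0\delta^2 .$$

Since $\lambda=C_0\delta/\sqrt{d_0}$, we obtain $|\Delta|_K\le4\|\Delta\|+O_p(\delta)$. By Lemma A.1(iii),

$$\|\Delta\|^2/M\le\Delta'\hat\Sigma_1\Delta+C\delta|\Delta|_K^2\le O_p(\delta^2)+4C_0\delta\|\Delta\|+C\delta\|\Delta\|^2 .$$

As $\delta\to0$, both $|\Delta|_K$ and $(\Delta'\hat\Sigma_1\Delta)^{1/2}$ are $O_p(\delta)$. Taking $a=0$ proves the claim for $\hat\Pi$.

*Step 2: mean utility.* Put $g(\theta)=E[\epsilon_t'A_\rho u_t(\theta)]$, so $g(\theta_0)=0$. The integrands are Lipschitz in a fixed-dimensional parameter, with envelope and Lipschitz constant bounded in $L^2$. Their sample means therefore converge uniformly at rate $T^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

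By Cauchy–Schwarz, replacing $(\epsilon_t,A_\rho)$ by $(\hat\epsilon_t,\hat A)$ changes these means by $O_p(\delta)$ uniformly. Hence $g(\tilde\theta)=O_p(\delta)$, and Condition 2.2 gives $\tilde\theta-\theta_0=O_p(\delta)$. Apply Step 1 with $a=\mathbf u_1(\tilde\theta)-\mathbf u_1(\theta_0)$. ∎

**Proof of Lemma A.3.** Put

$$Q=\Sigma^{-1}\Lambda\Sigma^{-1},\qquad W^*=\mathbf X_2Q\mathbf X_3'/N^2.$$

We have $\|Q\|_{op}\le C$, $\|Q\|_F^2\le Cr\le CN$, and

$$E\|W^*\|_F^2=\operatorname{tr}(\Sigma Q\Sigma Q)/N^2\le Cr/T^2.$$

It suffices to show that $W^*$ is feasible w.p.a.1.

*Operator norm.* For a unit vector $w\in\mathbb R^N$, independence across markets makes $\mathbf X_l'w$ a centered sub-Gaussian vector with norm at most $C$. Any such vector $x$ satisfies

$$P\{\|Qx\|^2>C(\|Q\|_F^2+y\|Q\|_{op}^2)\}\le e^{-y}\qquad(y>0)$$

by Hsu, Kakade and Zhang (2012, Theorem 2.1). Take $y=2N$ and a $1/2$-net of size at most $5^N$. This gives $\|Q\mathbf X_3'\|_{op}\le C\sqrt N$ w.p.a.1.

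Condition on such an $\mathbf X_3$. For unit $w,\tilde w$, the variable $w'\mathbf X_2Q\mathbf X_3'\tilde w$ has sub-Gaussian norm at most $C\sqrt N$. A union bound over two $1/4$-nets, each of size at most $9^N$, gives $\|W^*\|_{op}\le C/N$ w.p.a.1.

*Balance.* We have

$$\mathbf X_2'W^*\mathbf X_3-\Lambda=(\hat\Sigma_2-\Sigma)Q\hat\Sigma_3+\Sigma Q(\hat\Sigma_3-\Sigma).$$

W.p.a.1, every $b\in\mathcal N$ satisfies

$$\|Q\hat\Sigma_3b\|\le\|Q\mathbf X_3'\|_{op}\|\mathbf X_3b\|/N\le C.$$

For the first term, apply Lemma A.1(ii) conditionally on $\mathbf X_3$ to the pairs $(a,Q\hat\Sigma_3b)$ with $a,b\in\mathcal N$. For the second, apply it to the pairs $(Q\Sigma a,b)$. Both terms have $\|\cdot\|_K$-norm at most $C\delta$. Lemma A.1(iii) completes the proof. ∎

**Proof of Lemma A.4.** *Step 1: inversion.* Give all products a common price $\bar p\in\{0,1\}$. Generate shares from mean utilities $\alpha^1\bar p\mathbf 1+U$ and taste parameter $\sigma^1$. If $\bar p=0$, then $u(\theta)=U$ for every $\theta$.

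If $\bar p=1$, relative inside shares do not depend on $\sigma$. The total inside share is

$$\mathcal S(\iota,\sigma)=\int\operatorname{lg}(x)\,\phi_\sigma(x-\iota)\,dx,\qquad\iota=\log\sum_je^{y_j},$$

where $\operatorname{lg}$ is the logistic distribution function and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Put $\iota^1=\alpha^1+\log\sum_je^{U_j}$, and let $\iota(\sigma)$ solve $\mathcal S(\iota(\sigma),\sigma)=\mathcal S(\iota^1,\sigma^1)$. Then

$$u(\theta)=U+\bar p\,\Delta(\theta,U)\mathbf 1,\qquad\Delta(\theta,U)=\iota(\sigma)-\iota^1-(\alpha-\alpha^1).$$

The identity $\mathcal S_\sigma=\sigma\mathcal S_{\iota\iota}$ gives $\partial_\sigma\iota=-\sigma\mathcal S_{\iota\iota}/\mathcal S_\iota$. For $1\le q\le4$ we have $|\operatorname{lg}^{(q)}|\le C\operatorname{lg}^{(1)}$, and hence $|\partial_\iota^q\mathcal S|\le C\mathcal S_\iota$. The first two derivatives of $\iota(\sigma)$ are therefore bounded uniformly in $U$. This proves (a).

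*Step 2: a one-to-one moment.* Since $\operatorname{lg}^{(2)}$ is odd and negative on $(0,\infty)$,

$$\mathcal S_{\iota\iota}=\int_0^\infty\operatorname{lg}^{(2)}(x)\{\phi_\sigma(x-\iota)-\phi_\sigma(x+\iota)\}\,dx$$

has the sign of $-\iota$. Also, $\mathcal S-1/2$ has the sign of $\iota$. Thus $\iota(\sigma)$ and $\partial_\sigma\iota(\sigma)$ both have the sign of $\iota^1$.

Let $\varphi(U)$ be the indicator of $\iota^1>0$ minus its mean under $\ell$. Define

$$\Psi(\theta)=\int\Delta(\theta,U)\,(\varphi(U),1)'\,\ell(U)\,dU .$$

The first component depends only on $\sigma$. Its derivative $\int\varphi\,\partial_\sigma\iota\,\ell$ is continuous and strictly positive. The second component has derivative $-1$ in $\alpha$ and a bounded derivative in $\sigma$. Consequently,

$$c\|\theta-\bar\theta\|\le\|\Psi(\theta)-\Psi(\bar\theta)\|\le C\|\theta-\bar\theta\|\quad\text{on }\Theta,\qquad\Psi(\theta^1)=0.$$

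Choose $\theta^0$ on the ray from $\theta^1$ in direction $\omega$ with $\|\Psi(\theta^0)\|=8\tau$. Choose an orthogonal matrix $O$ with $\Psi(\theta^0)'O=(-8\tau,0)$.

*Step 3: prices.* Set

$$P(\bar p=1\mid Z,U)=\frac{\ell(U)}{\pi(U\mid z)}\,a(Z,U),\qquad a(Z,U)=\frac14+\frac18(\varphi(U),1)\,O\,(h(z),\zeta)'.$$

Both vectors have norm at most $\sqrt2$, so $0\le a\le1/2$ and the probability lies in $[0,3/4]$. Integrating over $U$ gives

$$E[\bar p\,\Delta(\theta,U)\mid Z]=\tfrac14\Psi_2(\theta)+\tfrac18\Psi(\theta)'O\,(h(z),\zeta)'.$$

At $\theta^0$, this is (b). Since $Z'A_\rho\mathbf 1=(1-\rho)(\bar z,\zeta)'$, it also gives

$$E[Z'A_\rho\{u(\theta)-u(\bar\theta)\}]=\frac{1-\rho}8\operatorname{diag}(1/J,1)\,O'\{\Psi(\theta)-\Psi(\bar\theta)\}.$$

For $I_J/J$, the factor $1-\rho$ is replaced by one. This proves (c). ∎

**Proof of Lemma A.5.** Write $\pi$ for densities under $P_v$. Since $\log\ell$ is Lipschitz,

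$$\big|\log\pi(z,U\mid\tilde x)-\log\ell(z)\ell(U)\big|\le C\kappa\|\tilde x\|.$$

Integrating over $\tilde x$ shows that $\pi(z,U)$ is within a factor $e^{C\kappa}$ of $\ell(z)\ell(U)$. Hence $\pi(U\mid z)\ge\frac23\ell(U)$ for small $\kappa_0$, and

$$\big|\log\{\pi(z,U\mid\tilde x)/\pi(z,U)\}\big|\le C\kappa(1+\|\tilde x\|).\tag{B.1}$$

*Step 1: exogeneity.* Under $P_v$ we have $u(\theta^1)=U$. Condition 2.1(i) holds with $\xi=e_2$, $\epsilon=(e_1,\zeta\mathbf 1)$ and $k$-sparse coefficients of norm $\kappa$. Under $P_0$, take $\beta_0=0$ and $\Pi_0=0$. It remains to choose $h$ and check the conditional mean of $u(\theta^0)$.

In Designs 1 and 2, under $P_v$, the vector $\tilde x$ is a standard normal vector plus the independent term $\sqrt\nu f\mathbf 1$. In Design 2 we write $f$ for $\sum_iv_if_i$. Put

$$h(z)=E_v[f\mid z]/(J\kappa\sqrt\nu).$$

Gaussian integration by parts gives $E_v[f\mid z]=E_v[\partial_f\log\pi(z\mid f)\mid z]$. This derivative is bounded by $J\kappa\sqrt\nu$, so $|h|\le1$. Also $E_v[\bar zf]=\kappa\sqrt\nu$, so $E[\bar zh]=1/J$. Finally,

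$$E[U\mid z]=\kappa\sqrt\nu\,E_v[f\mid z]\mathbf 1=\tau h(z)\mathbf 1 .$$

By Lemma A.4(b), $E[u(\theta^0)\mid Z]$ is constant. Under $P_0$ the controls are independent of everything else, so Condition 2.1(i) holds at $\theta^0$.

In Design 3, put $h_0(z_j)=E_v[\tilde x_{1j}\mid z_j]/\kappa$ and $h=J^{-1}\sum_jh_0(z_j)$. The same argument gives $|h_0|\le1$, $Eh_0=0$ and $E[z_jh_0(z_j)]=1$. The $z_j$ are independent, so (A.1) holds. Since $E[U_j\mid z]=\kappa^2h_0(z_j)$,

$$E[u_j(\theta^0)\mid Z]=\text{const}-\kappa^2\sum_{i\ne j}h_0(z_i).$$

The mean of the right side given $(z_j,\zeta)$ is constant, which is own-product exogeneity.

*Step 2: the other conditions.* The tail and eigenvalue bounds hold by construction, and Lemma A.4(a) gives the derivative bounds. In every design $0\le\rho\le\nu$, so Lemma A.4(c) gives identification with $V=Z$. Under $P_0$, $\epsilon=Z$. Under $P_v$, replacing $Z$ by $\epsilon$ changes the moment by at most $C\kappa\|\theta-\theta^1\|$, which is harmless for small $\kappa_0$.

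The eigenvalues of $\Sigma$ lie in $[1,2]$. In the three designs, $\|\Gamma\|_F$ is at most $2\nu$, $2\nu\sqrt m$ and $0$. Inequality (2.2) gives $\|\Lambda\|_F\le3\|\Gamma\|_F$ and completes (i).

*Step 3: likelihood ratios.* Prices and shares are generated by the same rule under all laws. In Design 1, the factor changes the law of $X$ only through $\tilde x$. Thus

$$\mathcal L_v=R(\tilde x)\,\pi(z,U\mid\tilde x)/\pi(z,U).$$

Here $R$ is the density ratio of $N(0,I+\nu\mathbf 1\mathbf 1')$ to $N(0,I)$ in Design 1, and $R=1$ otherwise. In particular, $E_0[\mathcal L_v\mid z,U]=1$.

For fixed $(z,U)$, expand $\mathcal L_v$ in Hermite polynomials of $\tilde x$, standardized under $P_0$. The standardized indices for $v$ and $\tilde v$ have cross-covariance $(v'\tilde v)I$. Mehler's formula gives the stated inner products with $w_q=E_0\mathcal L_{v,q}^2$.

In Design 1, $|\log R|\le C\nu(1+\|\tilde x\|^2)$. Together with (B.1) and $|e^x-1|\le|x|e^{|x|}$, this gives the stated bounds on $\sum_{q\ge1}w_q=E_0(\mathcal L_v-1)^2$ for small $\nu_0$.

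It remains to bound $w_1$ in Design 1. The coefficient vector of the degree-one component is

$$\int\tilde x\left\{\frac{\pi(z,U\mid\tilde x)}{\pi(z,U)}-1\right\}\pi(\tilde x)\,d\tilde x,$$

and its norm is at most $C\kappa$ by (B.1). ∎

## C Appendix: Proofs of Main Theorems

**Proof of Theorem 3.1.** Let $g(\theta)$ be the moment in Condition 2.2, with $V_t=Z_t$ for (i) and $V_t=\epsilon_t$ otherwise. Suppose that

$$\sup_\Theta\|\partial_{\theta'}\hat g-\partial_{\theta'}g\|_{op}=o_p(1).\tag{C.1}$$

Then w.p.a.1, $\|\hat g(\theta)-\hat g(\theta_0)\|\ge\|\theta-\theta_0\|/(2M)$ for all $\theta$. Every minimizer of $\|\hat g\|$ therefore satisfies

$$\|\hat\theta-\theta_0\|\le4M\|\hat g(\theta_0)\|.\tag{C.2}$$

For (i), the uniform law of large numbers and Lemma A.1(i) give (C.1). The summands of the moment have bounded variance, so (2.1) gives $\hat g(\theta_0)=\Pi_0\Lambda\beta_0+O_p(T^{-1/2})$. This proves (i).

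For (ii) and (iii), treat one instrument at a time. Let $a'$ be its row of $\Pi_0-\hat\Pi$, and let $b=\beta_0-\hat\beta$. Then $\hat\epsilon_t=\epsilon_t+X_ta$ and $\hat\xi_t(\theta_0)=\xi_t+X_tb$. By Lemmas A.1 and A.2,

$$|a|_K+|b|_K=O_p(\delta),\qquad\|\mathbf X_la\|+\|\mathbf X_lb\|=O_p(\sqrt T\delta).$$

Let $\mathcal F$ be generated by fold 1 and all controls. The quantities $a,b,\hat A,\hat W$ are $\mathcal F$-measurable. Given $\mathcal F$, the stacked errors of folds 2–4 are centered, independent across folds, and have covariance at most $CI$.

*Step 1: derivatives.* The derivative of the first term of $\hat g$ converges uniformly to $\partial_{\theta'}g$, by the uniform law of large numbers and Cauchy–Schwarz. Each partial derivative of the second term equals

$$a'\mathbf X_2'\hat W\,\partial\mathbf u_3(\theta)+\boldsymbol\epsilon_2'\hat W\,\partial\mathbf u_3(\theta).$$

We have $\|\hat W\|_{op}\le C_0/T$ and $\|\partial\mathbf u_3\|\le C\sqrt T$. The first summand is therefore $O_p(\delta)$ uniformly.

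For fixed $\theta$, the second summand has mean zero and variance $O(1/T)$ given $\mathcal F$ and fold 3. Its Lipschitz constant in $\theta$ is at most $C\sqrt T\|\boldsymbol\epsilon_2\|\|\hat W\|_{op}=O_p(1)$. Covering $\Theta$ by finitely many small balls shows that it is $o_p(1)$ uniformly. This proves (C.1).

*Step 2: the moment at $\theta_0$.* Expanding gives

$$\hat g(\theta_0)=\mathbb E_{n,4}\epsilon_t'\hat A\xi_t+a'(\hat\Lambda-\mathbf X_2'\hat W\mathbf X_3)b-\boldsymbol\epsilon_2'\hat W\boldsymbol\xi_3+R,$$

where

$$R=\mathbb E_{n,4}(\epsilon_t'\hat AX_tb+a'X_t'\hat A\xi_t)-\boldsymbol\epsilon_2'\hat W\mathbf X_3b-a'\mathbf X_2'\hat W\boldsymbol\xi_3 .$$

Given $\mathcal F$, each term of $R$ is centered with variance $O_p(\delta^2/T)$. The term $\boldsymbol\epsilon_2'\hat W\boldsymbol\xi_3$ is centered with variance at most $C\|\hat W\|_F^2$. Replacing $\hat A$ by $A_\rho$ in the leading term costs $O_p(1/T)$. Hence

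$$\hat g(\theta_0)=\mathbb E_{n,4}\psi_t+a'(\hat\Lambda-\mathbf X_2'\hat W\mathbf X_3)b+O_p(\|\hat W\|_F)+o_p(T^{-1/2}),\tag{C.3}$$

and the first term is $O_p(T^{-1/2})$.

*Step 3: the bias.* In (ii), $\hat W=0$. Fold 4 is independent of $(a,b)$, so $a'\hat\Lambda b=a'\Lambda b+O_p(\delta^2T^{-1/2})$. Also $\|\Lambda\|_{op}\le C\min(\sqrt r,1)$.

In (iii), Lemma A.3 gives w.p.a.1

$$|a'(\hat\Lambda-\mathbf X_2'\hat W\mathbf X_3)b|\le C_0\delta|a|_K|b|_K=O_p(\delta^3),$$

and $\|\hat W\|_F=O_p(\sqrt r/T)=O_p(T^{-1/2})$. Both claims follow from (C.2) and (C.3). ∎

**Proof of Theorem 3.2.** The assumptions give $\delta^3+\sqrt r/T=o(T^{-1/2})$. By (C.3), $\hat g(\theta_0)=\mathbb E_{n,4}\psi_t+o_p(T^{-1/2})$.

Condition 2.2 bounds the singular values of $G=\partial_{\theta'}g(\theta_0)$ below by $1/M$. The estimator is interior w.p.a.1, and $\hat G-G=o_p(1)$ by (C.1). Its first-order condition gives

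$$\sqrt n(\hat\theta^{\rm bal}-\theta_0)=-(G'G)^{-1}G'\sqrt n\,\mathbb E_{n,4}\psi_t+o_p(1).$$

The $\psi_t$ are centered with bounded fourth moments, so Lyapunov's theorem applies.

Given fold 1, the fourth moments of $X_ta$ and $X_tb$ are $O_p(\delta^4)$. Since $u_t$ is Lipschitz and $\hat A-A_\rho=o_p(1)$, Cauchy–Schwarz gives $\mathbb E_{n,4}\|\hat\psi_t-\psi_t\|^2=o_p(1)$. Thus $\hat\Omega-\Omega=o_p(1)$, and Slutsky's lemma completes the proof. ∎

**Proof of Theorem 4.1.** We use Le Cam's argument. Suppose that $\omega'\theta_0$ is constant on each of two hypotheses, and that their sample laws, possibly mixtures, have $\chi^2$-divergence at most one. Their total variation distance is then at most $1/2$. Under some law involved, any estimator errs by at least half the separation with probability at least $1/4$.

*Step 1: the term $T^{-1/2}$.* Let $X$ be standard normal and independent of all else. Let $z$ and $e_2$ be independent draws from $\ell$, and put $h(z)=J^{-1}\sum_j\operatorname{sign}(z_j)$ and $\tau=c/\sqrt T$. Apply Lemma A.4 once with $U=e_2$ and once with $U=e_2+\tau h(z)\mathbf 1$. Both laws belong to $\mathcal P(d_0,0)$, with parameters $\theta^1$ and $\theta^0$ respectively.

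Given $Z$, the density of $(U,\bar p)$ is $\ell a$ at $\bar p=1$ and $\pi(U\mid z)-\ell a$ at $\bar p=0$. Since $a\le1/2$, the likelihood ratio of the two laws is $1+O(\tau)$ uniformly. The sample divergence is at most $e^{CT\tau^2}-1\le1$ for small $c$.

*Step 2: the prior.* Take $k$ disjoint blocks of $\lfloor m/k\rfloor$ indices. Form the support of $v$ by drawing one index uniformly from each block. For independent draws $v,\tilde v$, the overlap $H=kv'\tilde v$ is binomial with $k$ trials and success probability at most $2k/m$. Therefore

$$Ee^{xH}\le\exp\{2k^2(e^x-1)/m\}\qquad(x\ge0).\tag{C.4}$$

*Step 3: the divergence.* Put $L_*=\log(1+m/k^2)$ and $\kappa^2=c_1\eta^2$ for a small constant $c_1$. Choose the hypotheses as follows.

- For (i) with $r>0$, use Design 1 with $\nu=\min(\sqrt r/6,\kappa)$.
- For (ii), use Design 2 with $\nu=\nu_0$.
- For (iii), use Design 3.

Lemma A.5 places the laws in the required classes and gives $\sum_{q\ge1}w_q\le C\kappa^2$ in each case. Let $\bar P$ be the prior mixture of the $P_v^{\otimes T}$. Then

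$$1+\chi^2(\bar P,P_0^{\otimes T})=E\Big\{1+\sum_{q\ge1}w_q(H/k)^q\Big\}^T\le E\exp(Cc_1L_*H)\le e^{2Cc_1}.$$

The last inequality uses (C.4) and $(1+y)^{Cc_1}-1\le Cc_1y$, which holds for $Cc_1\le1$. The divergence is at most one for small $c_1$.

By Lemma A.4, the separation is at least $c\tau$. In the three cases, $\tau$ has order $\eta^2\min(\sqrt r,\eta)$, $\eta^2$ and $\eta^2$. For (i), take the larger of this bound and the bound in Step 1. ∎

**Proof of Corollary 4.1.** Theorem 3.1(ii) and (iii) give the upper bounds. For the lower bounds, take $k=d_0$, with $m=\lfloor d/2\rfloor$ in (i) and $m=\lfloor\min(r,d/2)\rfloor$ in (ii). In both cases $m/k^2\ge cd^{c}$, so $\eta\asymp\delta$.

For (iii), take $m=\lfloor\min(r,d/2)\rfloor$ and $k=\min(d_0,\lfloor\sqrt m\rfloor)$. Since $d\ge d_0^2$, we have $k/\sqrt T\to\infty$. Hence $\sqrt T\eta^2\to\infty$, and Theorem 4.1(ii) applies. ∎

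**Proof of Theorem 4.2.** Use Design 1 and the prior above, with $k=d_0$, $m=\lfloor d/2\rfloor$, $\nu=\nu_0$ and $\kappa^2=c_1kL_*/T$. By (4.1), $L_*\asymp L_T$. The laws belong to $\mathcal P(d_0,1)$, and their separation has order $\delta^2$.

Let $D=\lfloor c_1k^2L_*/T\rfloor$. If $D=0$, the claim holds because $(Z,p,s)$ has the same law under all hypotheses. Assume $D\ge1$. By Lemma A.5(ii), for $0\le x\le1$,

$$\mathcal Q(x):=\Big(1+\sum_{q\ge1}w_qx^q\Big)^T\le\exp\{CT(\kappa^2x+x^2)\}.$$

Let $\mathcal Q_D$ be the truncation of this power series at degree $D$. Let $\bar{\mathcal L}_D$ be the projection of $d\bar P/dP_0^{\otimes T}$ onto statistics of degree at most $D$. Hermite degrees add across markets, so $E_0\bar{\mathcal L}_D^2=E\mathcal Q_D(H/k)$.

If $H\le D$, both $T\kappa^2H/k$ and $TH^2/k^2$ are at most $c_1L_*H$. Hence $\mathcal Q_D(H/k)\le e^{2Cc_1L_*H}$. If $H>D$, nonnegativity of the coefficients gives

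$$\mathcal Q_D(H/k)\le(H/D)^D\mathcal Q(D/k)\le e^{H}e^{2Cc_1L_*H}.$$

Choose $c_1$ with $2Cc_1\le1/2$. By (C.4) and $m/k^2\to\infty$,

$$E_0\bar{\mathcal L}_D^2\le\exp\Big\{\frac{2ek^2}m\Big(1+\frac m{k^2}\Big)^{1/2}\Big\}\to1 .$$

For every $S$ of degree at most $D$, Cauchy–Schwarz now gives

$$|E_{\bar P}S-E_0S|=|E_0[(\bar{\mathcal L}_D-1)(S-E_0S)]|\le(E_0\bar{\mathcal L}_D^2-1)^{1/2}\sqrt{\operatorname{Var}_0S}.\qquad∎$$

## References

Berry, S., Levinsohn, J. and Pakes, A. (1995). Automobile prices in market equilibrium. *Econometrica* 63, 841–890.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Annals of Statistics* 41, 1780–1815.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 615–646.

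Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Chetverikov, D., Sørensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased Lasso. arXiv:2603.20134.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Griliches, Z. and Hausman, J. (1986). Errors in variables in panel data. *Journal of Econometrics* 31, 93–118.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

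Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46, 2593–2622.

Jin, H. (2026). Estimation of BLP models with high-dimensional controls. arXiv:2605.01594.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66, 1275–1297.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

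Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76, 217–242.
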